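# A Short Proof of the Optimality of Projected Scores in Quasi-Maximum Likelihood Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a simpler proof of a theorem of Pham and Garat on the separation of white independent sources. The theorem states that, in a finite-dimensional linear space of separating functions containing the identity, the projections of the score functions maximize the precision matrix of every pair of sources. Our proof splits each function into a linear part and a remainder, after which the theorem is read from a sum of three squares. It uses no auxiliary result. It also applies to sources without a score function, provided that the moment equations defining the projection have a solution. Under nondegeneracy conditions, the same identity shows that the optimum is unique up to scale and gives the exact loss incurred by other choices. When the projected scores are centered, the optimality extends to all pairs jointly. An example with uniform sources is worked out.**

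***Index Terms*—Asymptotic efficiency, estimating functions, quasi-maximum likelihood, score function, separation of sources.**

## I. Introduction

THIS paper is concerned with the choice of the nonlinear functions used to separate a mixture of independent sources. In the method of Pham and Garat [8], one such function is attached to each source. The ideal one is the score function of that source, which is unknown. The central theorem of [8], its Proposition 2.1, says what to do instead: if the choice is confined to a linear space containing the identity function, then it is optimal to project each score onto this space. The result is remarkable because the criterion is a matrix that couples two sources, whereas the solution treats each source alone.

The proof in [8] projects a bivariate score onto a space of products of the two sources. It then derives an inequality from a partitioned covariance matrix and identifies the projection element by element. We know of no other published proof. The argument belongs to the theory of optimal estimating functions of Godambe and Heyde [6]. Estimating functions for source separation are studied by Amari and Cardoso [1], and the subject is surveyed in [2]. Chen and Bickel [3] reach full efficiency with spaces of growing dimension, which is a different question from optimality in a fixed space.

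Our approach is to remove from each function its component along the identity. Every matrix in the problem then becomes a matrix of rank at most one plus a diagonal matrix, and the required inequality becomes a sum of three squares. The ingredients have precedents. The moments of the remainder appear in the performance formulas of Cardoso [2] and Hyvärinen [7]. Fitting a score through integration by parts goes back at least to Cox [4] and is used in [8]. Completing a square to compare asymptotic variances is classical (see [6] and, for a recent use in the scalar case, [5]). Our contribution is the explicit identity (2.6) below and the proof that it provides.

Section II contains the whole proof. Sections III and IV give consequences and an example. The theorem is a statement about two explicit moment matrices. We recall their statistical meaning from [8], but we neither use nor rederive the asymptotic analysis behind it. The second method of [8], for temporally correlated sources, is not considered.

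Throughout, the observations are $\mathbf X(t)=\mathbf A\mathbf S(t)$, $t=1,\dots,T$, where $\mathbf A$ is an invertible matrix of order $K$ and the $\mathbf S(t)$ are independent copies of $(S_1\ \cdots\ S_K)^T$. The sources $S_k$ are independent and centered, with variances $0<\sigma_k^2<\infty$. The identity function is denoted by $\iota$. For symmetric matrices, $\mathbf P\le\mathbf Q$ means that $\mathbf Q-\mathbf P$ is positive semidefinite.

## II. Optimal Choice of the Separating Functions

### A. Formulation of the Problem

Given separating functions $\psi_1,\dots,\psi_K$, the method of [8] looks for a matrix $\hat{\mathbf A}$ such that the reconstructed sources $\hat{\mathbf S}=\hat{\mathbf A}^{-1}\mathbf X$ satisfy

$$\sum_{t=1}^T\psi_i[\hat S_i(t)]\,\hat S_j(t)=0,\qquad i\ne j. \tag{2.1}$$

Fix a pair $i\neq j$ and put

$$\mathbf H=\begin{bmatrix}\sigma_j^2E[\psi_i'(S_i)]&E[\psi_i(S_i)S_i]\\ E[\psi_j(S_j)S_j]&\sigma_i^2E[\psi_j'(S_j)]\end{bmatrix} \tag{2.2}$$

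$$\mathbf G=\begin{bmatrix}\sigma_j^2E[\psi_i^2(S_i)]&E[\psi_i(S_i)S_i]\,E[\psi_j(S_j)S_j]\\ E[\psi_i(S_i)S_i]\,E[\psi_j(S_j)S_j]&\sigma_i^2E[\psi_j^2(S_j)]\end{bmatrix}. \tag{2.3}$$

These are the matrices $\mathbf H_{(ij)}$ and $\mathbf G_{(ij)}$ of [8], where $\mathbf H^{-1}\mathbf G\mathbf H^{-T}/T$ is found to be the asymptotic covariance matrix of the contaminations of the two sources by each other. The problem is therefore to maximize the *precision matrix* $\mathbf H^T\mathbf G^{-1}\mathbf H$. So that no case is excluded, $\mathbf G^{-1}$ stands for the Moore–Penrose inverse when $\mathbf G$ is singular.

The function $\psi_k$ is to be chosen in a finite-dimensional linear space $V_k$ of functions $g$ for which $g^2(S_k)$ and $g'(S_k)$ are integrable. In [8], this space is the same for all $k$. We call *projected score* a function $p_k\in V_k$ such that

$$E[p_k(S_k)g(S_k)]=E[g'(S_k)]\qquad\text{for all }g\in V_k. \tag{2.4}$$

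In the setting of [8], $S_k$ has a differentiable density $f_k$ with score $\psi_k^*=-f_k'/f_k$, and $gf_k$ vanishes at infinity. Then

$$E[g'(S_k)]=\int g'f_k=-\int gf_k'=E[\psi_k^*(S_k)g(S_k)]$$

so that (2.4) says exactly that $p_k$ is the orthogonal projection of $\psi_k^*$ onto $V_k$. Whether or not there is a score, (2.4) is a linear system, which is solvable whenever the Gram matrix of a basis of $V_k$ is nonsingular.

### B. The Theorem and Its Proof

Let $\mathbf J$ denote the matrix (2.3) computed with $p_i,p_j$ in place of $\psi_i,\psi_j$. The following is the theorem of Pham and Garat.

*Proposition 2.1:* For $k=i,j$, suppose that $V_k$ contains the identity function and that $p_k\in V_k$ satisfies (2.4). Then, for all $\psi_i\in V_i$ and $\psi_j\in V_j$,

$$\mathbf H^T\mathbf G^{-1}\mathbf H\le\mathbf J$$

with equality when each $\psi_k$ is a nonzero multiple of $p_k$.

*Proof:* On functions of the $k$th source, use the inner product $\langle f,g\rangle=E[f(S_k)g(S_k)]/\sigma_k^2$, for which $\iota$ has norm one. Write

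$$\psi_k=a_k\iota+u_k,\qquad p_k=b_k\iota+q_k,\qquad u_k,\,q_k\perp\iota .$$

Taking $g=\iota$ and $g=\psi_k$ in (2.4) gives $\sigma_k^2b_k=1$ and $E[\psi_k'(S_k)]=\sigma_k^2(a_kb_k+\langle u_k,q_k\rangle)$. Also, $E[\psi_k(S_k)S_k]=\sigma_k^2a_k$. Hence, with $\tau=\sigma_i^2\sigma_j^2$ and with vectors and diagonal matrices indexed by $k=i,j$,

$$\begin{aligned}
\mathbf G/\tau&=\mathbf a\mathbf a^T+\operatorname{diag}(\|u_k\|^2)\\
\mathbf H/\tau&=\mathbf a\mathbf b^T+\operatorname{diag}(\langle u_k,q_k\rangle)\\
\mathbf J/\tau&=\mathbf b\mathbf b^T+\operatorname{diag}(\|q_k\|^2).
\end{aligned} \tag{2.5}$$

Thus, for all $\mathbf v,\mathbf w\in\mathbb R^2$,

$$\frac{\mathbf v^T\mathbf G\mathbf v-2\mathbf v^T\mathbf H\mathbf w+\mathbf w^T\mathbf J\mathbf w}{\tau}
=(\mathbf a^T\mathbf v-\mathbf b^T\mathbf w)^2+\|v_iu_i-w_iq_i\|^2+\|v_ju_j-w_jq_j\|^2. \tag{2.6}$$

At $\mathbf v=\mathbf G^{-1}\mathbf H\mathbf w$, the numerator equals $\mathbf w^T(\mathbf J-\mathbf H^T\mathbf G^{-1}\mathbf H)\mathbf w$, which is therefore nonnegative.

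If $\psi_k=c_kp_k$ and $\mathbf C=\operatorname{diag}(c_k)$, then (2.5) gives $\mathbf G=\mathbf C\mathbf J\mathbf C$ and $\mathbf H=\mathbf G\mathbf C^{-1}$, so that $\mathbf H^T\mathbf G^{-1}\mathbf H=\mathbf C^{-1}\mathbf G\mathbf C^{-1}=\mathbf J$. ■

Since $p_k$ depends only on the $k$th source, the one choice $\psi_k=p_k$, $k=1,\dots,K$, maximizes the precision matrices of all pairs. This is the full assertion of [8]. The proof also covers discontinuous densities whenever (2.4) is solvable, an extension mentioned without proof in [8].

### C. Comparison With the Earlier Argument

For a space of dimension $N$, the proof in [8] has four steps:

1. The estimating functions are expressed through a vector of $2N-1$ products of the two sources.
2. The bivariate score is projected onto the span of these products.
3. A bound is obtained from a Schur complement in a covariance matrix of order four.
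4. The bound is shown to be attainable by checking the normal equations of the projection, which form a $2\times(2N-1)$ array.

Here, these steps are replaced by the rewriting (2.5) and the expansion of three squares. No basis and no function of two variables is introduced, and only two instances of (2.4) are used for each source. Attainability, the longest part of the original argument, is immediate because the three lines of (2.5) coincide when $\psi_k=p_k$. The role of the hypothesis is also plain: the identity function is needed to get $\sigma_k^2b_k=1$, which makes the off-diagonal elements of $\mathbf H/\tau$ those of $\mathbf a\mathbf b^T$.

The link with the general theory [6] is as follows. Let $\boldsymbol\Psi=[\psi_i(S_i)S_j\ \ \psi_j(S_j)S_i]^T$, and let $\mathbf P$ be the same vector formed with $p_i,p_j$. By independence, the numerator in (2.6) equals $E[(\mathbf v^T\boldsymbol\Psi-\mathbf w^T\mathbf P)^2]$, so its nonnegativity can also be seen as a covariance inequality. Identity (2.6) dispenses with this representation and evaluates the quantity explicitly. The next section makes use of that evaluation.

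## III. Consequences of the Identity

We keep the assumptions of Proposition 2.1 and the notation of its proof. Two functions of a source are identified if they agree almost surely.

### A. Uniqueness of the Optimum

Equality in Proposition 2.1 requires the three squares to vanish together, which yields a converse.

*Proposition 3.1:* Suppose that neither $p_i$ nor $p_j$ is a multiple of $\iota$. Then $\mathbf H^T\mathbf G^{-1}\mathbf H=\mathbf J$ only if $\psi_k$ is a nonzero multiple of $p_k$ for $k=i,j$.

*Proof:* If equality holds, then for each $\mathbf w$ there is a $\mathbf v$ for which the three squares in (2.6) vanish. Taking $w_i=w_j=1$ shows that $u_i$ and $u_j$ are nonzero, since $q_i$ and $q_j$ are. Now take $w_i=1$ and $w_j=0$. The third square gives $v_j=0$. The first two then give $v_ia_i=b_i$ and $v_iu_i=q_i$, that is, $v_i\psi_i=p_i$. Exchanging $i$ and $j$ completes the proof. ■

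The assumption cannot be dropped. Suppose that $q_j=0$, as for a Gaussian source, and that $q_i\ne0$. Then $\psi_j=\iota$ and $\psi_i=p_i+c\iota$ are optimal for every $c$. Indeed, $v_i=w_i$ cancels the second square, the third is zero, and $v_j$ can be chosen to cancel the first.

### B. Loss Incurred by Other Choices

Minimizing the right-hand side of (2.6) gives the exact distance to the optimum.

*Proposition 3.2:* Suppose that neither $\psi_i$ nor $\psi_j$ is a multiple of $\iota$. Put

$$t_k=\frac{\langle u_k,q_k\rangle}{\|u_k\|^2},\qquad r_k=b_k-t_ka_k,\qquad m_k=\frac{a_k}{\|u_k\|}.$$

Then

$$\frac{\mathbf J-\mathbf H^T\mathbf G^{-1}\mathbf H}{\tau}=\operatorname{diag}(\|q_k-t_ku_k\|^2)+\frac{\mathbf r\mathbf r^T}{1+\mathbf m^T\mathbf m}. \tag{3.1}$$

*Proof:* By (2.5), $\mathbf G$ is positive definite, so the minimum of (2.6) over $\mathbf v$ is $\mathbf w^T(\mathbf J-\mathbf H^T\mathbf G^{-1}\mathbf H)\mathbf w/\tau$. Substitute $v_k=t_kw_k+y_k/\|u_k\|$. Since $q_k-t_ku_k$ is orthogonal to $u_k$, the right-hand side of (2.6) becomes

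$$(\mathbf m^T\mathbf y-\mathbf r^T\mathbf w)^2+\mathbf y^T\mathbf y+\sum_{k=i,j}w_k^2\|q_k-t_ku_k\|^2 .$$

The sum of the first two terms is smallest at $\mathbf y=(\mathbf r^T\mathbf w)\,\mathbf m/(1+\mathbf m^T\mathbf m)$, where it equals $(\mathbf r^T\mathbf w)^2/(1+\mathbf m^T\mathbf m)$. ■

The first term in (3.1) is the cost of a nonlinear part of the wrong shape. The second is the cost of giving the linear part the wrong weight. One has $r_k=0$ exactly when $E[\psi_k^2(S_k)]=E[\psi_k(S_k)S_k]\,E[\psi_k'(S_k)]$. For $a_k\neq0$, this is the condition $\lambda_k=\rho_k^2$ under which the covariance formula of [8, Sec. II-B] simplifies.

### C. Joint Optimality Over All Pairs

Let $\mathcal G$ be the covariance matrix of all the $K(K-1)$ variables $\psi_i(S_i)S_j$, $i\ne j$, grouped by pairs. Let $\mathcal H$ and $\mathcal J$ be block diagonal, with the matrices $\mathbf H$ and $\mathbf J$ of the pairs as blocks. The diagonal blocks of $\mathcal G$ are the matrices $\mathbf G$, but its other blocks need not vanish.

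*Proposition 3.3:* Suppose that the assumptions of Proposition 2.1 hold for all sources, that $E[p_k(S_k)]=0$ for all $k$, and that $\mathcal H$ is invertible. Then $\mathcal J$ is invertible and

$$\mathcal H^{-1}\mathcal G\mathcal H^{-T}\ge\mathcal J^{-1}$$

with equality when each $\psi_k$ is a nonzero multiple of $p_k$.

*Proof:* As $p_k$ is centered, (2.4) remains true when the constants are added to $V_k$. We may thus apply Section II to $\bar\psi_k=\psi_k-\mu_k$, where $\mu_k=E[\psi_k(S_k)]$. These functions give the same $\mathcal H$ and a new matrix $\bar{\mathcal G}$.

Both factors of $\bar\psi_i(S_i)S_j$ are centered. By independence, this product is uncorrelated with any square integrable function of the sources that omits $S_i$ or omits $S_j$. Hence, $\bar{\mathcal G}$ is block diagonal, and the decomposition $\psi_i(S_i)S_j=\bar\psi_i(S_i)S_j+\mu_iS_j$ gives $\mathcal G\ge\bar{\mathcal G}$.

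Each block $\bar{\mathbf G}$ is invertible. Indeed, if $\bar{\mathbf G}\mathbf v=\mathbf 0$, the nonnegativity of (2.6) at all multiples of $\mathbf v$ forces $\mathbf H^T\mathbf v=\mathbf 0$, so that $\mathbf v=\mathbf 0$. Proposition 2.1 now bounds $\mathcal J$ from below by the positive definite matrix $\mathcal H^T\bar{\mathcal G}^{-1}\mathcal H$. Taking inverses,

$$\mathcal J^{-1}\le\mathcal H^{-1}\bar{\mathcal G}\mathcal H^{-T}\le\mathcal H^{-1}\mathcal G\mathcal H^{-T}.$$

If each $\psi_k$ is a nonzero multiple of $p_k$, the $\mu_k$ vanish and both inequalities are equalities. ■

The centering condition holds if $V_k$ contains the constants, or if it consists of odd functions and $S_k$ is symmetric. One also recovers the unrestricted bound of [8, Sec. II-B] by taking $V_k$ to be spanned by $1$, $\iota$, $\psi_k$, and $\psi_k^*$, provided that the integration by parts of Section II-A is valid for these functions.

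## IV. A Numerical Example

Consider two uniform sources of unit variance and the space spanned by $s$ and $s^3$. The density is discontinuous, so the projection argument of [8] does not apply. Here $\tau=1$, $E(S^4)=9/5$, and $E(S^6)=27/7$. For the cubic function $\psi(s)=s^3$, one finds

$$a=\frac95,\qquad u(s)=s^3-\frac95s,\qquad\|u\|^2=\frac{108}{175},\qquad\langle u,q\rangle=E[u'(S)]=\frac65 .$$

Thus, $t=35/18$ and $q=tu$, which gives

$$p(s)=\frac{35}{18}s^3-\frac52s,\qquad\mathbf J=\begin{bmatrix}10/3&1\\1&10/3\end{bmatrix}.$$

The cubic function has the right nonlinear part, so only the second term of (3.1) remains. With $r_k=-5/2$ and $m_k^2=21/4$, every element of this term equals $25/46$. The precision matrix of the cubic function therefore has eigenvalues $224/69$ and $7/3$, as can be confirmed from (2.2) and (2.3). The diagonal elements of its inverse equal $165/448\approx0.368$, against $30/91\approx0.330$ for $\mathbf J^{-1}$. Adjusting the linear part alone thus lowers the asymptotic variance by about 10%.

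## V. Conclusion

We have shown that the optimality of projected scores, in a linear space containing the identity, follows from a sum of three squares. One square compares the linear parts of the separating functions with those of the projected scores. The other two compare the remainders, one source at a time. The argument needs only the moment equations (2.4). Under the conditions of Section III, it also yields the uniqueness of the optimum, the exact loss of other choices, and the joint optimality over all pairs. These results concern local asymptotic precision and do not address the spurious solutions that (2.1) may have.
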